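# A SMOOTHED ANALYSIS OF SIMPLICIAL DECOMPOSITION FOR QUADRATIC PROGRAMS OF FIXED RANK

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We count the major cycles of the Von Hohenbalken simplicial decomposition algorithm for a convex quadratic objective of fixed rank over an arbitrary compact convex set. After a random perturbation of the linear term, of fixed relative size, the algorithm reaches accuracy $\varepsilon$, with probability at least $1-\eta$, in a number of cycles polynomial in $\log(1/\varepsilon)$ and $1/\eta$. The bound contains no condition number of the feasible set. The perturbation cannot be omitted: there are least-distance programs in $R^3$ that require $\Omega(\varepsilon^{-1/3})$ cycles. If no column is ever deleted, the expected number of cycles under the same perturbation is $O(\log(1/\varepsilon))$.

**Key Words.** Simplicial decomposition, quadratic programming, column generation, smoothed analysis, rate of convergence.

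**1. <u>INTRODUCTION</u>.** Simplicial decomposition (Refs. 1 and 2) alternates between a linear subprogram over the feasible set and a minimization over a few of the points so generated. Pang (Ref. 3) showed that, for a convex quadratic program over a polytope, it is a pivoting method. Its iterates are those of the Van de Panne-Whinston method on the formulation having one column per vertex. For the least-distance program it is Wolfe's algorithm (Refs. 4 and 5), a close relative of the Gilbert-Johnson-Keerthi procedure (Ref. 6).

These equivalences leave open how many subprograms the common algorithm needs. We study this question for the program

$$\text{minimize}\quad f(x)=c^Tx+\tfrac12\|Fx-p\|^2\quad\text{subject to}\quad x\in X, \tag{1}$$

where $X\subset R^n$ is compact and convex and $F$ has $r$ rows. Up to a constant, every convex quadratic whose Hessian has rank $r$ is of this form. Changing $p$ changes the linear term. Let $f^*$ be the optimal value and $D>0$ the diameter of $FX$. Let $N(\varepsilon)$ be the number of major cycles completed before the duality gap supplied by the subprogram is at most $\varepsilon D^2$.

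For Wolfe's algorithm in fixed dimension, a bound $N(\varepsilon)=O(1/\varepsilon)$ is known (Ref. 7). On a polytope the convergence is linear, but at a rate governed by the pyramidal width (Ref. 8), which can be arbitrarily small even in the plane. The exponential examples of Refs. 9 and 10, and the slowly converging example of Ref. 11, use growing dimension. Bounds logarithmic in $1/\varepsilon$ hold on general convex sets for other algorithms, which choose the objectives of their subprograms freely (Ref. 12).

We keep the classical algorithm and, in the spirit of Spielman and Teng (Ref. 13), perturb its input. The set $X$ and the data $F$ and $c$ are arbitrary. Only $p$ is random:

> **(A)** $p$ is uniformly distributed in a ball of $R^r$ with arbitrary center and radius $\sigma\le D$.

Our main result is that, under (A), with probability at least $1-\eta$,

$$N(\varepsilon)\le\Big(K_r\,\frac{D}{\sigma\eta}\,\lceil\log_2(1/\varepsilon)\rceil\Big)^{12(r+1)^2},$$

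where $K_r$ depends only on $r$. This has two consequences. First, on every compact convex set and for almost every $p$, the error after $k$ cycles is eventually at most $\exp(-k^{a})$, with $a>0$ depending only on $r$. Second, for fixed $r$ and rational data, the exact optimum over a polytope is found with probability at least $1-\eta$ in a number of cycles polynomial in $D/\sigma$, $1/\eta$ and the bit length of a single column. By Pang's theorem, the bounds for polytopes also apply to the Van de Panne-Whinston method on the vertex formulation.

No such bound holds in the worst case. We construct least-distance programs in $R^3$ with $N(\varepsilon)=\Omega(\varepsilon^{-1/3})$. On these programs the number of cycles is exponential in the bit length of a column.

We also treat Holloway's variant (Ref. 14), which retains all columns. For fixed $r$ and $D/\sigma$, its expected number of cycles under (A) is $O(\log(1/\varepsilon))$. We do not know whether this sharper order holds with deletion. None of our bounds is polynomial in $r$.

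Section 2 states the algorithm. Section 3 shows that, for most $p$, no basic column has an excessively large reduced cost. Section 4 proves that this property alone limits the number of cycles, although columns are continually discarded. Section 5 derives the smoothed bounds, and the Appendix contains the example.

**2. <u>THE SIMPLICIAL DECOMPOSITION ALGORITHM</u>.** The algorithm maintains a finite set $S_k\subset X$ of *columns*, and a convex combination $x_k$ of them with positive weights.

<u>Step 0</u> (Initialization) Choose $x_0\in X$ and put $S_0=\{x_0\}$, $k=0$.

<u>Step 1</u> (Major Cycle) Define the reduced cost $\pi_k(x)=\nabla f(x_k)^T(x-x_k)$. Let $v_k$ be any minimizer of $\pi_k$ over $X$, and put $\gamma_k=-\pi_k(v_k)$. If $\gamma_k=0$, stop. Otherwise put $S=S_k\cup\{v_k\}$ and give $v_k$ weight zero.

<u>Step 2</u> (Minor Cycle) Suppose that the points $Fq$, $q\in S$, are affinely independent. Compute the minimizer $\bar x$ of $f$ on the affine hull of $S$. If all its weights are positive, put $x_{k+1}=\bar x$ and $S_{k+1}=S$, increase $k$, and go to Step 1. Otherwise move along the segment towards $\bar x$ as far as nonnegativity of the weights allows.

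If instead the points $Fq$ are affinely dependent, change the weights along the dependence, increasing that of $v_k$, until a weight vanishes.

<u>Step 3</u> (Out-Pivot) Delete from $S$ one column of weight zero and go to Step 2.

By convexity, $f(x_k)-f^*\le\gamma_k$. Formally, $N(\varepsilon)$ is the least $k$ with $\gamma_k\le\varepsilon D^2$. All our upper bounds allow any starting point and any resolution of ties.

The next lemma collects standard facts. The counting of deletions in part (iv) follows Ref. 7.

<u>Lemma 2.1</u>.

(i) $|S_k|\le r+1$, the function $\pi_k$ vanishes on $S_k$, the set $S_k$ determines $x_k$, and $f(x_{k+1})<f(x_k)$.

(ii) $\frac12\|F(x_{k+1}-x_k)\|^2\le(r+2)\,(f(x_k)-f(x_{k+1}))$.

(iii) For $k\ge1$, we have $f(x_k)-f^*\le D^2/2$ and $\gamma_k\le D^2$.

(iv) Among any $r+1$ consecutive major cycles with $k\ge1$, one satisfies $f(x_k)-f(x_{k+1})\ge\gamma_k^2/(2D^2)$.

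<u>Proof</u>. By Step 2, the images of the columns of $S_k$ are affinely independent and $x_k$ minimizes $f$ on the affine hull of $S_k$. This gives the first three assertions of (i).

On the affine hull of $S_k\cup\{v_k\}$, the function $\pi_k$ is $-\gamma_k$ times the weight of $v_k$. Hence every point there that is better than $x_k$ gives $v_k$ positive weight. The first move therefore has positive length and decreases $f$, and later moves do not increase $f$. The dependent case can occur only at the first move. In that case $Fx$ stays fixed, $f$ decreases linearly, and the deletion restores independence.

A move from $z$ to $z'$ in Step 2 decreases $f$ by at least $\frac12\|F(z-z')\|^2$. There are at most $r+2$ moves, so (ii) follows from the Cauchy-Schwarz inequality.

We claim that a cycle with at most one deletion has $f(x_{k+1})\le f(z)$ for all $z\in[x_k,v_k]$. This is clear if nothing is deleted. Suppose that only $q$ is deleted. Its weight in $z$ is nonnegative, whereas its weight in the first point $\bar x$ is nonpositive, or decreases along the dependence. Moving from $z$ towards $\bar x$, or along the dependence, we reach the affine hull of $S_{k+1}$ without increasing $f$. This proves the claim.

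For $0\le\theta\le1$,

$$f(x_k+\theta(v_k-x_k))\le f(x_k)-\theta\gamma_k+\theta^2D^2/2. \tag{2}$$

The claim for $k=0$, with $\theta=1$, gives $f(x_1)\le f^*+D^2/2$. The left side of (2) is at least $f^*$, so $\theta=1$ then gives $\gamma_k\le D^2$ for $k\ge1$.

Finally, a cycle with two or more deletions decreases $|S_k|$, so at most $r$ such cycles are consecutive. For any other cycle, take $\theta=\gamma_k/D^2$ in (2). Q.E.D.

From now on, $0<\varepsilon\le\frac12$, $0<\eta<1$, and

$$L=\lceil\log_2(1/\varepsilon)\rceil,\qquad \kappa=8(r+1).$$

The indices $k$ with $1\le k<N(\varepsilon)$ are called *times*. By Lemma 2.1 they are finite in number. The *level* $t_k$ of a time $k$ is the number of the form $2^{-i}D^2$ with $t_k/2<\gamma_k\le t_k$. Since $0\le i<L$, there are $L$ possible levels.

**3. <u>THE VALUE FUNCTION AND THE REDUCED COSTS</u>.** Reduced costs at time $j$ are bounded below by $-\gamma_j$. We now obtain an upper bound for columns that are basic at a later time.

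<u>Theorem 3.1</u>. Assume (A), and let $\Lambda=2r\kappa^2(4\kappa)^rLD/(\sigma\eta)$. Outside a set of vectors $p$ of probability at most $\eta$, every run satisfies

$$\pi_j(q)\le\Lambda\max\{t_j,t_m\}\quad\text{for all times } j<m \text{ and all } q\in S_m. \tag{3}$$

The iterates depend on $p$ in a complicated way. We therefore define the exceptional set through an object that does not depend on $p$, namely the convex function

$$V(u)=\min_{x\in X}\ \big(c^Tx+\tfrac12\|Fx-u\|^2\big),\qquad u\in R^r.$$

Two lemmas are needed.

<u>Lemma 3.2</u>. Put $y_k=p-Fx_k$ and $\ell_k(u)=f(x_k)-\gamma_k+y_k^T(u-p)$. Then $\ell_k\le V$ everywhere. Moreover, $V-\ell_k\le\gamma_k$ at every point $p+F(q-x_k)$ with $q\in X$ and $\pi_k(q)\le0$. In particular this holds at $p$.

<u>Proof</u>. We have $\nabla f(x_k)=c-F^Ty_k$. The gradient inequality for $\frac12\|\cdot\|^2$ at $y_k$ gives

$$c^Tx+\tfrac12\|u-Fx\|^2\ \ge\ f(x_k)+\pi_k(x)+y_k^T(u-p),$$

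with equality if $u-Fx=y_k$. Minimizing over $x\in X$ proves the first assertion. Taking $x=q$ and $u=p+F(q-x_k)$ proves the second. Q.E.D.

For a convex body $K\subset R^r$ with centroid $o$, write $K^\theta=\theta o+(1-\theta)K$. We use the classical inclusion $o-(K-o)/r\subset K$. It implies that every affine function $\psi$ that is nonnegative on $K$ satisfies

$$\max_K\psi\le(r+1)\psi(o)\le\frac{r+1}{\theta}\,\psi(u)\qquad\text{for all }u\in K^\theta. \tag{4}$$

The second lemma is a version for functions of the cap covering of Ewald, Larman and Rogers (Ref. 15). Our use of it is a quantitative analogue of Larman's theorem that the relative boundaries of the faces of a convex surface form a null set (Ref. 16).

<u>Lemma 3.3</u>. Let $\Omega\subset R^r$ be a closed ball and $t>0$. There are at most countably many affine functions $\ell^i\le V$ such that the sets

$$Y_i=\{u\in\Omega: V(u)-\ell^i(u)\le\kappa t\}$$

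are convex bodies with the following properties.

(a) $\sum_i\operatorname{vol}Y_i\le(2\kappa)^r\operatorname{vol}\Omega$.

(b) Let $\ell\le V$ be affine, and suppose that $\{u\in\Omega:V(u)-\ell(u)\le t\}$ is nonempty. Then, for some $i$, this set lies in $Y_i$, and $\ell-\ell^i$ varies by at most $\kappa^2t$ on $Y_i$.

<u>Proof</u>. For each $\ell$ as in (b), the set $K(\ell)=\{u\in\Omega:V-\ell\le2t\}$ is a convex body. Choose a maximal family of such functions $\ell^i$ for which the bodies $K(\ell^i)^{1/2}$ are disjoint. The family is at most countable.

Take a point of $\Omega$ at which $V-\ell^i\le t$. By convexity, shrinking $Y_i$ by the factor $1/\kappa$ about this point carries it into $K(\ell^i)$. Hence $\operatorname{vol}Y_i\le(2\kappa)^r\operatorname{vol}K(\ell^i)^{1/2}$, which gives (a).

Given $\ell$, maximality provides $i$ and a point $u\in K(\ell)^{1/2}\cap K(\ell^i)^{1/2}$. On $K(\ell)$, the function $\psi=2t+\ell-\ell^i$ satisfies $\psi\ge V-\ell^i\ge0$. Also $\psi(u)\le4t$. By (4), $\psi\le\kappa t$ on $K(\ell)$, and so $K(\ell)\subset Y_i$.

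Exchanging the roles of the two functions gives $0\le2t+\ell^i-\ell\le\kappa t$ on $K(\ell^i)$. By the shrinking above, $\ell-\ell^i$ varies by at most $\kappa^2t$ on $Y_i$. Q.E.D.

<u>Proof of Theorem 3.1</u>. Let $\Omega$ be the ball of radius $2\sigma$ concentric with the ball in (A), and put $\theta=\eta/(rL(4\kappa)^r)$. Apply Lemma 3.3 for each of the $L$ levels. The exceptional set is the union of all the shells $Y_i\setminus Y_i^\theta$. A shell has volume at most $r\theta\operatorname{vol}Y_i$. Thus the exceptional set has probability at most $Lr\theta(2\kappa)^r2^r=\eta$.

Let $p$ be outside this set. Take times $j<m$ and $q\in S_m$, and put

$$t=\max\{t_j,t_m\},\qquad w=(\sigma/D)\,F(q-x_m).$$

Both $p$ and $p+w$ lie in $\Omega$. By Lemma 3.2, $V-\ell_m\le t$ at both. Let $i$ be the index assigned to $\ell_m$ by Lemma 3.3(b) at level $t$. Then $p$ and $p+w$ lie in $Y_i$, and

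$$(y_m-\nabla\ell^i)^Tw\le\kappa^2t.$$

The function $\psi=\kappa t+\ell^i-\ell_j$ is nonnegative on $Y_i$, and $\psi(p)\le(\kappa+1)t$ by Lemma 3.2. Since $p\in Y_i^\theta$, inequality (4) yields

$$(\nabla\ell^i-y_j)^Tw=\psi(p+w)-\psi(p)\le\frac{(r+1)(\kappa+1)t}{\theta}\le\frac{\kappa^2t}{\theta}.$$

Finally, $\pi_m(q)=0$, and $\pi_j(x_m)\le0$ because $f(x_m)<f(x_j)$. Therefore

$$\pi_j(q)=\pi_j(x_m)+(y_m-y_j)^TF(q-x_m)\le\frac D\sigma\cdot\frac{2\kappa^2t}{\theta}=\Lambda t.\qquad\text{Q.E.D.}$$

**4. <u>THE OUT-PIVOTS</u>.** This section is deterministic.

<u>Theorem 4.1</u>. Suppose that a run satisfies (3) for some $\Lambda\ge0$. Let $Z=\max\{2+4\Lambda,\ 16(L+1)^4\}$. Then

$$N(\varepsilon)\le1+Z^{3(r+1)^2}.$$

The proof is an induction on the number of columns that remain basic throughout an interval of time. We first show that the iterates cannot travel far while making little progress. We then show that, while a given set of columns remains basic, the accumulated progress grows geometrically.

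Define

$$d(j,m)=\Big(|f(x_j)-f(x_m)|+\tfrac12\|F(x_j-x_m)\|^2\Big)^{1/2}.$$

This function satisfies the triangle inequality. Since $f$ is quadratic,

$$\pi_j(x_m)=-d(j,m)^2\qquad\text{for } j<m. \tag{5}$$

For $0\le h\le r+1$, an interval $I=[a,b]$ of times is an *$h$-interval* if some set $R$ of $r+1-h$ columns is contained in $S_k$ for all $k\in I$. Every interval is an $(r+1)$-interval. By Lemma 2.1(i), a $0$-interval consists of one time.

Fix an $h$-interval $I=[a,b]$ with $h\ge1$, together with its set $R$. Call $m\in I$ *early* if some column outside $R$ belongs to all of $S_a,\dots,S_m$. In that case $[a,m]$ is an $(h-1)$-interval.

If $m$ is not early, the columns of $S_m\setminus R$ can be listed as

$$v_{j_1},\dots,v_{j_s},\qquad a\le j_1<\dots<j_s<m,\quad s\le h,$$

where $v_{j_i}$ belongs to all of $S_{j_i+1},\dots,S_m$. We call $j_1,\dots,j_s$ the *entry times* of $m$. The interval $[j_i+1,m]$ is an $(h-i)$-interval, and hence an $(h-1)$-interval.

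Call $m$ *good* if it is not early and $t_{j_i}\ge t_m$ for all $i$. A time that is neither early nor good has an entry time of lower level. Consequently:

> **(B)** From any time in $I$, one reaches an early or a good time by passing at most $L-1$ times to an entry time.

<u>Lemma 4.2</u>. Let $m$ be good, and let $k\in I$ satisfy $k<m$ and $t_k=t_m$. Then

$$d(k,m)^2\le2\sum_{i=1}^s(Z/2)^{i-1}\,d(j_i,m)^2.$$

<u>Proof</u>. Let $\lambda_i$ be the weight of $v_{j_i}$ in $x_m$. Put $W_i=\lambda_i+\dots+\lambda_s$ and $W_{s+1}=0$. The affine function $\pi_{j_i}$ vanishes on $R$ and at $v_{j_1},\dots,v_{j_{i-1}}$, since these columns belong to $S_{j_i}$. Evaluating it at $x_m$, and using (5) and (3), we obtain

$$\lambda_i\gamma_{j_i}=d(j_i,m)^2+\sum_{l>i}\lambda_l\,\pi_{j_i}(v_{j_l})\le d(j_i,m)^2+\Lambda t_{j_i}W_{i+1}.$$

Since $\gamma_{j_i}>t_{j_i}/2\ge t_m/2$, it follows that

$$W_i\le\frac{2\,d(j_i,m)^2}{t_m}+(1+2\Lambda)W_{i+1}.$$

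Also, $\pi_k$ vanishes on $R$ and is at least $-t_m$ on $X$. Thus $d(k,m)^2=-\pi_k(x_m)\le t_mW_1$. Solving the recursion, with $1+2\Lambda\le Z/2$, proves the lemma. Q.E.D.

<u>Lemma 4.3</u>. For all times $j<m$,

$$d(j,m)^2\le(r+3)\,Z^{r+1}\,(f(x_j)-f(x_m)).$$

<u>Proof</u>. We show by induction on $h$ that an $h$-interval $I=[a,b]$ has $d$-diameter at most $Z^{h/2}\mu$, where $\mu$ is the largest distance between consecutive times of $I$. This is trivial for $h=0$.

Let $h\ge1$ and put $\rho=2Z^{(h-1)/2}\mu$. By induction, every early time is within distance $\rho$ of $a$. For any other time $m$,

$$d(j_i,m)\le\mu+Z^{(h-i)/2}\mu\le Z^{-(i-1)/2}\rho.$$

By Lemma 4.2, two good times of equal level are therefore within distance $2\rho$ of each other.

It follows from (B) that $I$ can be partitioned into at most $L+1$ classes of diameter at most $2L\rho$. One class consists of times leading to an early time, and each other class of times leading to a good time of one level.

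To travel from a time to a later one, jump to the last member of the current class that does not exceed the destination, advance by one time if necessary, and repeat. No class is used twice. The diameter of $I$ is thus at most

$$(L+1)(2L\rho+\mu)\le4(L+1)^2Z^{(h-1)/2}\mu\le Z^{h/2}\mu.$$

Now take $I=[j,m]$ and $h=r+1$. Lemma 2.1(ii) gives $\mu^2\le(r+3)(f(x_j)-f(x_m))$. Q.E.D.

<u>Proof of Theorem 4.1</u>. We may assume that there is at least one time. Let $\tau_h$ be the largest number of times in an $h$-interval, so that $\tau_0=1$. Cut an $h$-interval, $h\ge1$, into blocks of $(r+1)\tau_{h-1}$ consecutive times, the last block possibly being shorter.

All early times lie in the first block. The entry times of any other time $m$ are at least $m-\tau_{h-1}$. If $G$ blocks contain a good time, then (B) shows that there are at most $L(G+1)$ blocks.

Fix a level, and consider the blocks containing a good time of that level. Choose such a time from every second one of these blocks, obtaining $m_0<m_1<\dots<m_J$. Consecutive choices differ by more than $(r+1)\tau_{h-1}$. Put

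$$P_i=f(x_{m_0})-f(x_{m_i}),\qquad E=2(r+3)Z^{2r+2}.$$

For $i\ge1$, all entry times of $m_i$ come after $m_{i-1}$. Lemmas 4.2 and 4.3 therefore give

$$P_i\le d(m_0,m_i)^2\le E\,(P_i-P_{i-1}).$$

Hence $P_{i-1}\le(1-1/E)P_i$. If $J\ge1$, Lemma 2.1 gives $P_1\ge\varepsilon^2D^2/2$ and $P_J\le D^2/2$. Thus

$$J\le1+2E\ln(1/\varepsilon)\le2EL-1.$$

Each level accounts for at most $2(J+1)\le4EL$ blocks, and so $G\le4EL^2$. Using $10L^3\le Z$ and $(r+1)(r+3)\le Z^r$, we conclude that

$$\tau_h\le5(r+1)EL^3\,\tau_{h-1}\le Z^{3r+3}\,\tau_{h-1}.$$

Since $N(\varepsilon)-1=\tau_{r+1}$, the theorem follows. Q.E.D.

**5. <u>THE SMOOTHED BOUNDS</u>.** We can now combine the two preceding sections.

<u>Theorem 5.1</u>. There is a constant $K_r$, depending only on $r$, with the following property. Under (A), outside a set of vectors $p$ of probability at most $\eta$, every run of the algorithm satisfies

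$$N(\varepsilon)\le\Big(\frac{K_r\,L\,D}{\sigma\eta}\Big)^{12(r+1)^2}.$$

<u>Proof</u>. For $\Lambda$ as in Theorem 3.1 and a suitable $K_r$, we have $2Z\le(K_rLD/(\sigma\eta))^4$. Apply Theorem 4.1. Q.E.D.

<u>Corollary 5.2</u>. Fix $X$, $F$ and $c$. For Lebesgue almost every $p$, every run either terminates or satisfies

$$f(x_k)-f^*\le\exp\big(-k^{1/(40(r+1)^2)}\big)\qquad\text{for all large }k.$$

<u>Proof</u>. Cover $R^r$ by countably many balls of radius $\sigma=D$. In each, apply Theorem 5.1 with $\varepsilon=2^{-L}$ and $\eta=L^{-2}$, for $L\ge2$. By the Borel-Cantelli lemma, almost every $p$ satisfies $N(2^{-L})\le(K_rL^3)^{12(r+1)^2}$ for all large $L$. The assertion follows because the error decreases with $k$ and is at most $\gamma_k$. Q.E.D.

<u>Corollary 5.3</u>. Let $X$ be a polytope, and let $x_0$ and all $v_k$ be vertices. Suppose that, for every vertex $v$, the number $c^Tv$ and the entries of $Fv$ are fractions whose numerators and denominators have at most $b$ bits. Under (A), with probability at least $1-\eta$, the algorithm stops at an exact optimum within

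$$\big(K_r'\,b\,D/(\sigma\eta)\big)^{24(r+1)^2}$$

major cycles, where $K_r'$ depends only on $r$.

<u>Proof</u>. Fix a possible set $S_k$, a column $q\in S_k$ and a vertex $v$. Then $y_k$ is affine in $p$, and so is $\pi_k(v)=c^T(v-q)-y_k^TF(v-q)$. This function is determined by at most $(r+1)(r+2)$ of the given fractions. Hence, for some $B=O_r(b)$, there are at most $2^B$ such functions, and by Cramer's rule their nonzero coefficients exceed $2^{-B}$ in absolute value.

Put $\zeta=\eta\min\{1,\sigma\}\,2^{-2B}/(2r)$. A slab of half-width $w$ has probability at most $rw/\sigma$. Thus, with probability at least $1-\eta/2$, each of these functions is either identically zero or exceeds $\zeta$ in absolute value at $p$. In that event, $\gamma_k\le\zeta$ implies $\gamma_k=0$.

Apply Theorem 5.1 with $\eta/2$ and $\varepsilon=\min\{\frac12,\zeta/D^2\}$. Since $D\le2^{b+1}\sqrt r$, we have $L=O_r(b+\log(D/(\sigma\eta)))=O_r(bD/(\sigma\eta))$. Q.E.D.

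We turn to the variant without deletion, in which $x_k$ minimizes $f$ over the convex hull of $x_0,v_0,\dots,v_{k-1}$. Lemma 2.1(iii) and Lemma 3.2 hold for it with the same proofs.

<u>Theorem 5.4</u>. Under (A), every run of the variant without deletion satisfies $N(\varepsilon)\le\Phi(p)$, for a function $\Phi$ whose expectation is at most

$$1+\big(144\,\kappa^3D/\sigma\big)^r\,L.$$

<u>Proof</u>. Fix a level $t$. Apply Lemma 3.3 to the ball $\Omega$ of radius $2D$ concentric with the ball in (A). Let $j$ be a time of level $t$, and put $w_j=F(v_j-x_j)$. Lemmas 3.2 and 3.3 assign to $j$ an index $i$ such that

$$p,\ p+w_j\in Y_i,\qquad \|y_j-\nabla\ell^i\|_i\le\kappa^2t,$$

where $\|y\|_i=\max\{y^T(u-u'):u,u'\in Y_i\}$ is a norm.

Divide the times of level $t$ into four groups, according to the quarter of $[0,t]$ that contains $f(x_j)-f^*$. Let $j<k$ be in the same group and have the same index $i$. Since $v_j$ has been retained,

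$$0\le\pi_k(v_j)=\pi_k(x_j)-\gamma_j+(y_j-y_k)^Tw_j.$$

Here $\pi_k(x_j)\le f(x_j)-f(x_k)\le t/4$ and $\gamma_j>t/2$. Hence $\|y_j-y_k\|_i>t/4$. A comparison of volumes shows that at most $(1+8\kappa^2)^r$ times share a group and an index.

The number of times of level $t$ is therefore at most $4(1+8\kappa^2)^r$ times the number of sets $Y_i$ containing $p$. By Lemma 3.3(a), the latter number has expectation at most $(4\kappa D/\sigma)^r$. Sum over the $L$ levels. Q.E.D.

<u>Remark</u>. The count at a single level does not require a quadratic objective. It holds for $f(x)=c^Tx+\varphi(p-Fx)$ with any finite convex $\varphi$. One takes for $y_k$ a subgradient of $\varphi$ at $p-Fx_k$ that certifies the optimality of $x_k$ over the retained columns, and uses $c-F^Ty_k$ in place of $\nabla f(x_k)$.

**6. <u>APPENDIX</u>.** The following example shows that Theorem 5.1 and Corollary 5.3 fail without the perturbation. Its bases rotate, much as in Hoffman's cycling example (Ref. 17), but the objective decreases slightly at each turn.

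<u>Theorem 6.1</u>. For every sufficiently large integer $T$, there is a program (1) with $n=r=3$, $c=p=0$ and $F$ nonsingular, having these properties. The set $X$ is a polytope, and its vertices and $F$ are rational with $O(\log T)$ bits. From a suitable starting vertex, the first $T$ subprograms have unique solutions, and

$$f(x_T)-f^*>10^{-9}D^2/T^3.$$

In particular, $N(\varepsilon)>10^{-3}\varepsilon^{-1/3}$ for $\varepsilon=10^{-9}T^{-3}$.

<u>Proof</u>. We first allow ties in the subprograms and then remove them. All asymptotic notation refers to $T\to\infty$.

*The objective.* Let $e=(1,1,1)^T$, $H=\lceil100\sqrt T\rceil^2$, and

$$F=\tfrac13ee^T+\sqrt H\,\big(I-\tfrac13ee^T\big).$$

With $\xi=e^Tx/3$, we have $f(x)=\frac32\xi^2+\frac H2\|x-\xi e\|^2$. Consider a plane $y^Tx=\alpha>0$ with $e^Ty=1$. At the minimizer of $f$ on this plane, $\xi>0$,

$$\nabla f(x)=3\xi y,\qquad x=\xi\big(e+(3y-e)/H\big). \tag{6}$$

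*The columns.* Coordinates and unit vectors $e_j$ are indexed modulo $3$. The notation $(\alpha,\beta,\gamma)_j$ lists coordinates $j,j+1,j+2$. For $T\le j\le2T$, put

$$s_j=3T-j,\qquad M_j=100T^2-2j^2,$$

$$A_j=(0,\ s_j+1,\ s_j+b_j)_j,\qquad B_j=(M_j,\ s_j+1,\ s_j)_j.$$

For $j>T$, take $b_j=(s_j+1)/(4(j+1))$, which lies in $(0,\frac12)$.

The number $b_T$ is chosen differently. By (6), the minimizer of $f$ on the plane $e_{T+1}^Tx=2T+1$ is

$$z=(2T+1-\chi,\ 2T+1,\ 2T+1-\chi)_T,\qquad \chi=\frac{3(2T+1)}{H+2}\in(10^{-4},10^{-3}).$$

Choose $b_T$ so that $z$ lies between $A_T$ and $B_T$. Then $b_T=1-\chi+O(1/T)\in(0.99,1)$.

Let $X$ be the convex hull of all these points. For $T\le j<2T$, define the triangles

$$\Delta_j=\{A_j,B_j,A_{j+1}\},\qquad\Delta_j'=\{B_j,A_{j+1},B_{j+1}\}.$$

We claim that, with suitable choices at ties, the successive sets $S_k$ are

$$\{A_T\},\ \{A_T,B_T\},\ \Delta_T,\ \Delta_T',\ \Delta_{T+1},\ \Delta_{T+1}',\ \dots,\ \Delta_{2T-1}'. \tag{7}$$

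*The triangles.* Observe that

$$A_{j+1}=(s_j-1+b_{j+1},\ 0,\ s_j)_j,\qquad B_{j+1}=(s_j-1,\ M_{j+1},\ s_j)_j.$$

Thus $\Delta_j'$ lies in the plane $e_{j+2}^Tx=s_j$. The triangle $\Delta_j$ has the normal

$$g^j=\Big(\frac{b_j}{M_j},\ -\frac{b_j(1-\omega_j)}{s_j+1},\ 1\Big)_j,\qquad\omega_j=\frac{s_j-1+b_{j+1}}{M_j}<\frac1{46T}.$$

Normalized as in (6), its plane has $y=e_{j+2}+O(1/T)$ and $\alpha=s_j+b_j+O(1/T)$.

Call a ray from the origin *central* if it contains a vector whose coordinates are all within $1/(1000T)$ of $1$. By (6), the minimizer of $f$ on the plane of any of the triangles lies on a central ray. We check that every central ray meets the relative interior of every triangle except possibly $\Delta_T$.

A central ray meets the plane of $\Delta_j'$ at $(s_j+\zeta_1,s_j+\zeta_2,s_j)_j$, with $|\zeta_i|<1/100$. The weights $\mu$ of $B_j$ and $\nu$ of $B_{j+1}$ satisfy

$$\mu(M_j-s_j+1-b_{j+1})-\nu b_{j+1}=1-b_{j+1}+\zeta_1,\qquad\mu(s_j+1)+\nu M_{j+1}=s_j+\zeta_2.$$

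They are positive, of orders $T^{-2}$ and $T^{-1}$ respectively.

A central ray meets the plane of $\Delta_j$ at a point whose coordinates are within $1/100$ of $s_j+b_j$. The weights $\mu$ of $B_j$ and $\nu$ of $A_{j+1}$ satisfy

$$|\nu(s_j+1)-(1-b_j)|<1/100,\qquad\mu M_j=s_j+O(1).$$

Both are $O(1/T)$, and $\mu>0$. For $j>T$, also $\nu>0$. This completes the check.

*The subprograms.* At $A_T$, the gradient is a positive multiple of $(-2,1,1)_T+O(1/T)$. The best column is therefore some $B_l$ with $l\equiv T$. Since $M_l-M_{l+3}\ge12T$, while the other coordinates change by only $3$, it is $B_T$. Hence $x_1=z$.

At $z$ the gradient is a positive multiple of $e_{T+1}$, and at the minimizer on $\Delta_j'$ it is a positive multiple of $e_{j+2}$. The columns minimizing $e_i^Tx$ are exactly the $A_l$ with $l\equiv i$. We select $A_{T+1}$ in the first case and $A_{j+2}$ in the second. These are the only ties.

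At the minimizer on $\Delta_j$, the gradient is a positive multiple of $g^j$. For $l\equiv j+1$, the product $(g^j)^TB_l$ is a strictly convex quadratic in $l$, with minimum at

$$l^*=\frac{s_j+1}{4b_j}\cdot\frac{1+b_j/M_j}{1-\omega_j}.$$

If $j>T$, then $|l^*-(j+1)|<1/10$. If $j=T$, then $l^*<T+1$. In both cases $B_{j+1}$ is the unique best of these columns, and $(g^j)^TB_{j+1}\le-9T$. Every other column is nonnegative and has coordinate $j+1$ at most $2T+1$. Its product with $g^j$ is thus at least $-1$. So the subprogram returns $B_{j+1}$.

*The minor cycles.* When $A_{T+1}$ enters, it has positive weight in the affine minimizer, by the proof of Lemma 2.1. The calculation for $\Delta_T$ above shows that the other two weights are positive as well. Hence $S_2=\Delta_T$.

In each later cycle of (7), the four columns span a tetrahedron that does not contain the origin, and the affine minimizer is the origin. The move follows a central ray into the tetrahedron. This ray meets the relative interior of the next triangle in (7), which is another facet, and so it exits there. The oldest column is deleted. The minimizer on the new plane lies inside the new triangle, and the cycle ends. This proves (7).

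At step $T$ we have $\xi\ge3T/2-1$, whereas the last point of (7) has value $\frac32T^2+O(T)$. Therefore $f(x_T)-f^*>T^2$. Since $D^2\le3H(100T^2)^2\le6\cdot10^8\,T^5$, the asserted error bound holds.

*Removal of the ties.* Let $\theta>0$ be small. For $j>T$, the numbers $m_j=e^TA_j$ are distinct. Put

$$\tilde A_j=A_j+\tfrac12\theta^2m_j^2\,e,\qquad y^j=e_j+\theta^2m_j(3e_j-e).$$

For $l\equiv j$ and $l>T$, we have $(y^j)^T\tilde A_l=\theta^2(\frac12m_l^2-m_jm_l)$. This is uniquely minimized at $l=j$.

Obtain $\tilde B_j$ by adjusting coordinates $j+1$ and $j+2$ of $B_j$ so that

$$(y^{j+1})^T(\tilde B_j-\tilde A_j)=0,\qquad(y^{j+2})^T(\tilde B_j-\tilde A_{j+1})=0.$$

An equation containing a vector not yet defined is omitted, and the corresponding coordinate is left unchanged. At $\theta=0$ this system has the identity matrix and is solved by $B_j$. The perturbed triangle $\Delta_j'$ now has normal $y^{j+2}$ for $j\le2T-2$.

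Finally, let $\tilde z$ minimize $f$ on the plane through $\tilde B_T$ with normal $y^{T+1}$. Let $\tilde A_T$ be the point of the line through $\tilde B_T$ and $\tilde z$ whose coordinate $T$ equals $\theta$. For $j\equiv T$, we have $(y^j)^T\tilde A_T=\theta+O(\theta^2)$ as $\theta\to0$, so this column loses every former tie.

All perturbed points tend to the original ones as $\theta\to0$. Thus, for small $\theta$, the ties are resolved as required and all strict inequalities above persist. The starting point is a vertex, since it uniquely minimizes the product with $(T^2,-1,0)_T$.

Each condition needed for the run (7) and for its error estimate involves a bounded number of columns. It states the positivity of a rational function of $\theta$, of bounded degree, whose integer coefficients are $T^{O(1)}$ in absolute value. The nonzero roots and poles of these functions have modulus at least $T^{-O(1)}$. We may therefore take $\theta=T^{-K}$ for an absolute integer $K$, and the data then have $O(\log T)$ bits. Q.E.D.
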